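\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\let\emptyset=\varnothing
\newcommand{\lral}{\mathop{\Longrightarrow}\limits}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\post}{\mathit{post}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\out}{\mathit{out}}
\newcommand{\mk}{\mathit{marks}}

\begin{document}

\pagestyle{plain}

\title{A Closing Lemma over Small Constraint Domains
  and the Growth Rates of Binary Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A lifting lemma proves non-termination by exhibiting a loop, that is, a
sequence of clauses that can be repeated forever. We ask how much of the
search space of a binary program its loops account for. We prove a closing
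lemma for every constraint domain with countably many types. Over such a
domain, all but a vanishing fraction of the steps of any long derivation lie
in loops. If the largest SLD-trees grow at rate $\lambda>0$, then a single
generic query has $\Theta(\lambda^n)$ loops of length $n$, for $n$ in an
arithmetic progression. In that case the worst mean cost of a step is also
attained by one loop. For counters, sets, linear rational equations and
complex polynomial equations, with negation allowed, $\lambda$ is computable
to any precision.

For pure binary logic programs we obtain a dichotomy. The above results hold
if the signature consists of constants and at most one unary symbol. Over
every other signature, the growth rates are exactly $0$ and the
right-computably enumerable reals $\lambda\geq 1$, and the loops may grow at a
rate arbitrarily close to $1$, whatever $\lambda$ is.
\end{abstract}

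\section*{Contents}
\begin{enumerate}
\item Introduction
\item Preliminaries
\item Loops of Generic Queries
  \begin{enumerate}
  \item[3.1] Generic Queries
  \item[3.2] Lifting: Operational Definition
  \item[3.3] The Closing Lemma
  \end{enumerate}
\item Some Particular Gauges
  \begin{enumerate}
  \item[4.1] Steps Outside Loops
  \item[4.2] The Size of SLD-Trees
  \item[4.3] Costs
  \item[4.4] Computing the Rates
  \end{enumerate}
\item Pure Logic Programs
  \begin{enumerate}
  \item[5.1] Counters and Neutral Arguments
  \item[5.2] The Other Signatures
  \end{enumerate}
\item Related Works
\item Conclusion
\item Bibliography
\item Proofs
\end{enumerate}

\newpage
\section{Introduction}

The Lifting Theorem of logic programming \cite{Apt97} says that a derivation
can be replayed from any more general query. Hence, if some clauses lead from
an atom to a more general one, they can be applied again and again. Payet and
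Mesnard \cite{PM02} strengthened this test by leaving the \emph{neutral}
arguments out of the comparison. Their purpose was to find looping queries at
compile-time, and they built an analyzer that applies the test to binary
clauses \cite{PM06}. They also asked for a version with constraints and for a
semantic account of neutrality, and later gave a criterion of this kind for
one clause \cite{PM09}.

Such tests single out some periodic branches of an SLD-tree. The tree may have
uncountably many infinite branches, and those of a given query may all be
non-periodic \cite{Payet25}. So finding a loop leaves open whether loops are
representative. Do they make up most of each derivation? Are there enough of
them to explain the size of the tree? Do they include its most expensive
branches? To get positive answers, we weaken the notion of neutrality.

\begin{example}\label{ex-walk}
  Consider the clauses
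  \[c_1 := p(x)\leftarrow p(s(x)), \qquad
    c_2 := p(s(x))\leftarrow p(x), \qquad
    c_3 := p(0)\leftarrow p(0)\;.\]
  The SLD-tree of $p(x)$ has at least $2^n$ nodes at depth $n$, because $c_1$
  and $c_2$ can be used in any order. The argument of $p$ cannot be replaced
  by an arbitrary term, since $c_2$ rejects $0$. But it can be replaced by
  \emph{almost any} numeral. If a set contains all but finitely many numerals,
  then so does its image under $c_1$ or $c_2$. Up to finitely many exceptions,
  each of the $2^n$ sequences therefore returns to its starting point. \qed
\end{example}

In an arbitrary constraint domain, we express ``almost any'' by a complete
type, in the sense of model theory. A relation symbol together with a type is
a \emph{generic query}. A sequence of clauses that leads from a generic query
back to itself is a \emph{loop}. A domain is \emph{small} if it has countably
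many types.

Our first main result is the Closing Lemma (Theorem~\ref{thm-closing}). For a
binary program over a small domain, it shows that the growth of any
submultiplicative measure of derivations already takes place in the loops of
one generic query. It has the following consequences for such programs, where
$\lambda$ is the growth rate of the largest SLD-trees and some query is
assumed to loop.
\begin{itemize}
\item For each $\varepsilon>0$, finitely many loops cover all but a fraction
  $\varepsilon$ of every long enough derivation, whatever the initial query
  (Theorem~\ref{thm-cover}).
\item One generic query has $\Theta(\lambda^n)$ loops of length $n$, for $n$
  in an arithmetic progression. Its loops of length at most $k$ generate
  $\lambda$ up to an error that is exponentially small in $k$
  (Theorem~\ref{thm-size}).
\item The worst mean cost of a step is attained by a loop. Loops also
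  determine the growth of products of matrices attached to the clauses
  (Theorem~\ref{thm-cost}).
\item If the types are effectively given, these rates can be computed to any
  precision (Theorem~\ref{thm-compute}). This covers Turing-complete classes
  of programs.
\end{itemize}

Our second main result (Theorem~\ref{thm-real}) settles the case of pure
binary logic programs. The Closing Lemma applies to a signature made of
constants and at most one unary symbol. Over every other signature, the growth
rates of SLD-trees are exactly $0$ and the reals $\lambda\geq 1$ that can be
computably approximated from above. Moreover, each such $\lambda$ is the rate
of a program whose repeatable sequences of clauses grow at a rate as close to
$1$ as we wish. No refinement of the lifting test can close this gap.

Section~\ref{sect-prelim} fixes the notations. Section~\ref{sect-loops}
introduces loops and proves the Closing Lemma, and Section~\ref{sect-gauges}
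draws its consequences. Pure logic programs are treated in
Section~\ref{sect-pure} and earlier work in Section~\ref{sect-related}. The
remaining proofs are in two appendices.

\section{Preliminaries}\label{sect-prelim}

A \emph{constraint domain} is a first-order structure $\D$ in a countable
language. A \emph{constraint} is a first-order formula, and satisfiability
always refers to $\D$. The letters $x$ and $y$ may denote tuples of variables.

Throughout the paper, a \emph{program} $P$ is a finite list of binary clauses
\[c := p(x)\leftarrow \gamma_c(x,y),\; q(y)\]
where $\gamma_c$ is a constraint. As in Prolog, two copies of a clause count
as different clauses. We omit unit clauses, which only add leaves to
SLD-trees. A \emph{query} is a pair $\langle p\,|\,\varphi\rangle$ where
$\varphi(x)$ is satisfiable. We set
\[\post_c(\varphi)(y) := \exists x\,(\varphi(x)\wedge\gamma_c(x,y))\;.\]
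If this constraint is satisfiable, then
$\langle p\,|\,\varphi\rangle \lral_c \langle q\,|\,\post_c(\varphi)\rangle$
is a \emph{derivation step}. A query \emph{loops} if it has an infinite
derivation.

A \emph{word} is a finite sequence of clauses of $P$. For a set $U$ of words,
$U_n$ is the set of its words of length $n$, and $U^*$ is the set of
concatenations of its words, the empty word included. Let $w=c_1\cdots c_n$ be
such that the body of each $c_i$ and the head of $c_{i+1}$ have the same
relation symbol. An \emph{execution} of $w$ is a solution of
\[\gamma_w := \gamma_{c_1}(x^0,x^1)\wedge\dots\wedge
  \gamma_{c_n}(x^{n-1},x^n)\;.\]
A word is \emph{feasible} if it has an execution, and \emph{repeatable} if it
is non-empty and all its powers are feasible. We write $L$ for the set of
feasible words.

For $n\geq1$, $|L_n|$ is the total number of nodes at depth $n$ in the
SLD-trees of the queries $\langle p\,|\,\mathit{true}\rangle$. Every other
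SLD-tree embeds in one of these. As $L_{m+n}\subseteq L_mL_n$, Fekete's lemma
gives the \emph{growth rate}
\[\lambda(P) := \lim_{n} |L_n|^{1/n} = \inf_{n\geq 1} |L_n|^{1/n}\;.\]
By K\"onig's lemma, $\lambda(P)\geq1$ if some query loops, and $\lambda(P)=0$
otherwise.

A \emph{pure} program consists of clauses $p(s_1,\dots,s_n)\leftarrow
q(t_1,\dots,t_m)$ over a finite signature with at least one constant. Its
domain is the Herbrand universe. Equations between terms are satisfiable there
exactly when they are unifiable, so the above notions agree with those of
SLD-resolution.

Finally, a real $\alpha$ is \emph{right-computably enumerable}
(\emph{right-c.e.}) if the set of rationals greater than $\alpha$ is
computably enumerable.

\section{Loops of Generic Queries}\label{sect-loops}

\subsection{Generic Queries}

A \emph{type} in a finite tuple of variables is a maximal finitely satisfiable
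set of constraints in these variables. Every finitely satisfiable set extends
to a type. The \emph{restriction} of a type to a subtuple is again a type.

\begin{definition}[Generic Query]
  A \emph{generic query} is a pair $G=\langle p\,|\,\tau\rangle$ where $p$ is
  a relation symbol of $P$ and $\tau$ is a type in the arguments of $p$. The
  query $\langle p\,|\,\varphi\rangle$ \emph{covers} $G$ if $\varphi\in\tau$.
\end{definition}

Let $\GG$ be the set of generic queries. We give it the Stone topology, in
which a basic open set consists of the generic queries covered by a given
query. This space is compact and Hausdorff \cite{Marker02}.

\begin{definition}[Small Domain]
  The domain $\D$ is \emph{small} if it has countably many types. It is
  \emph{effectively small} if there is a decidable set of finite codes, each
  naming a type, such that:
  \begin{itemize}
  \item every type has a code, and restrictions can be computed on codes;
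  \item one can decide whether a constraint belongs to a coded type, and
    whether two codes name the same type.
  \end{itemize}
\end{definition}

\begin{proposition}\label{prop-small}
  The following domains are effectively small.
  \begin{enumerate}
  \item $(\NN,<)$ with the congruences modulo a fixed $m\geq 1$. A code is a
    pair of tuples $a,v\in\NN^k$. Its type consists of the constraints that
    hold at $a+nmv$ for all but finitely many $n$.
  \item $(\QQ,+,1)$. A code is a non-empty affine subspace $V$. Its type
    consists of the constraints that hold on $V$ outside finitely many proper
    affine subspaces.
  \item The field $\CC$ of complex numbers.
  \item The Boolean algebra of all subsets of $\NN$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  See Appendix 1. \qed
\end{proof}

In the first two cases, a query covers a generic query when it is more general
than a ray or a subspace, up to a negligible set. The parameters of the ray or
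subspace take over the role of the neutral arguments of \cite{PM02}.

\subsection{Lifting: Operational Definition}

\begin{definition}[Loop]\label{def-loop}
  We write $G\xrightarrow{c}G'$ if every query that covers $G$ has a
  derivation step with $c$ whose result covers $G'$. A \emph{path} with
  \emph{label} $c_1\cdots c_n$ is a sequence
  $G_0\xrightarrow{c_1}G_1\cdots\xrightarrow{c_n}G_n$. A \emph{loop at $G$} is
  a non-empty word that labels a path from $G$ to $G$. The set of these words
  is denoted by $\Loop(G)$.
\end{definition}

\begin{theorem}[Generic Lifting]\label{thm-lifting}
  If $u_1,u_2,\dots$ are loops at $G$, then every query that covers $G$ has an
  infinite derivation whose sequence of clauses is $u_1u_2\cdots$. In
  particular, every loop is repeatable.
\end{theorem}
\begin{proof}
  Concatenate the paths and apply Definition~\ref{def-loop} at each step. \qed
\end{proof}

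\begin{example}
  Over $(\QQ,+,1)$, let $c:=p(x)\leftarrow x\neq0\wedge y=x+1,\;p(y)$. The
  definable subsets of $\QQ$ are finite or cofinite. Suppose that a non-empty
  one is contained in its image under $c$. It is closed under $x\mapsto x-1$,
  so it is cofinite and contains $1$. But $1$ is in no image. Hence the
  subsumption test fails for every query. On the other hand, $c$ maps cofinite
  sets to cofinite sets, so it is a loop at the generic query coded by the
  whole line. \qed
\end{example}

\begin{example}
  The clause $p(x,x)\leftarrow p(f(x),f(x))$ escapes the syntactic criteria of
  \cite{PM02}. If $f$ is read as the successor of $\NN$, it is a loop at the
  generic query coded by $a=(0,0)$ and $v=(1,1)$. \qed
\end{example}

\begin{lemma}\label{lem-paths}
  The following holds over any domain.
  \begin{enumerate}
  \item Let $w$ be a word of length $n\geq1$ with matching relation symbols,
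    going from $p$ to $q$. It labels a path from $\langle p\,|\,\tau\rangle$
    to $\langle q\,|\,\tau'\rangle$ iff some type that contains $\gamma_w$
    restricts to $\tau$ on $x^0$ and to $\tau'$ on $x^n$.
  \item A word is feasible iff it labels a path.
  \item Each relation $\xrightarrow{c}$ is closed in $\GG\times\GG$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  See Appendix 1. \qed
\end{proof}

\subsection{The Closing Lemma}

We measure sets of derivations in several ways. The following definition
collects what these measures have in common.

\begin{definition}[Gauge]
  A \emph{gauge} is a mapping $\nu$ from finite sets of words to non-negative
  reals such that:
  \begin{itemize}
  \item $\nu(\emptyset)=0$, and $U\subseteq V$ implies $\nu(U)\leq\nu(V)$;
  \item $\nu(U\cup V)\leq\nu(U)+\nu(V)$ and $\nu(UV)\leq\nu(U)\,\nu(V)$.
  \end{itemize}
  Its \emph{rate} is $\lim_n\nu(L_n)^{1/n}=\inf_{n\geq1}\nu(L_n)^{1/n}$.
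\end{definition}

\begin{example}
  Cardinality is a gauge, with rate $\lambda(P)$. If $g$ is non-negative and
  $g(uv)\leq g(u)g(v)$ for all words, then $U\mapsto\max_{w\in U}g(w)$ is a
  gauge, with $\max\emptyset=0$. We call it \emph{the gauge of $g$}. \qed
\end{example}

\begin{theorem}[Closing Lemma]\label{thm-closing}
  Let $P$ be a binary program over a small domain and $\nu$ be a gauge of rate
  $\lambda>0$. There exist a generic query $G$, a set $E\subseteq\Loop(G)$ and
  constants $C>0$ and $0<\theta<1$ with the following properties. Set
  $e_n:=\nu((E^*)_n)/\lambda^n$. Then, for all $n\geq1$,
  \begin{equation}\label{eq-tail}
    \nu(E_n)\leq C(\theta\lambda)^n
  \end{equation}
  and
  \begin{equation}\label{eq-renewal}
    C^2\sum_{t=0}^{n}(t+1)\,\theta^t\,e_{n-t}\;\geq\;1\;.
  \end{equation}
  In particular, $e_n$ does not tend to $0$.
\end{theorem}
\begin{proof}
  For $Z\subseteq\GG$, let $L_n(Z)$ be the set of labels of the paths of
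  length $n$ whose vertices all lie in $Z$. As
  $L_{m+n}(Z)\subseteq L_m(Z)L_n(Z)$, we may define
  \[r(Z):=\lim_n\nu(L_n(Z))^{1/n}=\inf_{n\geq1}\nu(L_n(Z))^{1/n}\;.\]
  By Lemma~\ref{lem-paths}, $r(Z)\leq r(\GG)=\lambda$.

  We first find a minimal closed set of rate $\lambda$. Let $(Z_i)$ be a
  non-empty chain of closed sets of rate $\lambda$, with intersection $Y$, and
  fix $n\geq1$. By Lemma~\ref{lem-paths}, the paths in $Z_i$ with a given
  label form a compact subset of $\GG^{n+1}$. Therefore
  $L_n(Y)=\bigcap_iL_n(Z_i)$. This is the intersection of a chain of finite
  sets, so it is one of them, and $\nu(L_n(Y))\geq\lambda^n$. Hence
  $r(Y)=\lambda$. By Zorn's lemma, there is a minimal closed set $Z$ with
  $r(Z)=\lambda$.

  The set $Z$ is non-empty because $\lambda>0$, and it is countable because
  the domain is small. As it is compact and Hausdorff, Baire's theorem gives a
  point $G$ that is isolated in $Z$. Then $Z':=Z\setminus\{G\}$ is closed, so
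  $r(Z')<\lambda$ by minimality. Choose $\theta<1$ with $r(Z')<\theta\lambda$.

  Let $I$ be the set of labels of the paths in $Z$ that do not visit $G$,
  except possibly at their two ends. For $n\geq2$ we have
  $I_n\subseteq L_1\,L_{n-2}(Z')\,L_1$. So there is $C$ such that
  $\nu(I_n)\leq C(\theta\lambda)^n$ for all $n\geq0$. Let $E$ be the set of
  non-empty labels of those among these paths that start and end at $G$. As
  $E\subseteq I$, we have~(\ref{eq-tail}).

  Now cut a path in $Z$ at each of its visits to $G$. This gives
  \[L_n(Z)\;\subseteq\bigcup_{i+m+j=n} I_i\;(E^*)_m\;I_j\;,\]
  where the paths that miss $G$ are accounted for by $i=n$. Consequently,
  \[\lambda^n\;\leq\;\nu(L_n(Z))\;\leq
    \sum_{i+m+j=n}C^2(\theta\lambda)^{i+j}\,e_m\lambda^m\;,\]
  which is~(\ref{eq-renewal}). The series $\sum_t(t+1)\theta^t$ converges. So
  if $e_n$ tended to $0$, the left-hand side of~(\ref{eq-renewal}) would tend
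  to $0$ as well. \qed
\end{proof}

\section{Some Particular Gauges}\label{sect-gauges}

\subsection{Steps Outside Loops}

The first consequence concerns each individual derivation, periodic or not.

\begin{theorem}\label{thm-cover}
  Let $P$ be a binary program over a small domain and $\varepsilon>0$. There
  is $m$ such that, in every derivation of length $n$ of any query, all but at
  most $\varepsilon n+m$ steps lie in disjoint segments whose words are loops
  of length at most $m$.
\end{theorem}
\begin{proof}
  Let $\out(w)$ be the least number of letters of $w$ left outside a family of
  disjoint factors that are loops, possibly at different generic queries. We
  have $\out(uv)\leq\out(u)+\out(v)$. Let $\lambda$ be the rate of the gauge
  of $2^{\out}$. If $\lambda>1$, apply Theorem~\ref{thm-closing}. As $\out$
  vanishes on $E^*$, we get $e_n\leq\lambda^{-n}$, a contradiction. So
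  $\lambda\leq1$, and for some $m\geq1$ every $w\in L_m$ satisfies
  $\out(w)\leq\varepsilon m$. It remains to cut the derivation into blocks of
  length $m$. \qed
\end{proof}

\subsection{The Size of SLD-Trees}

\begin{theorem}\label{thm-size}
  Let $P$ be a binary program over a small domain, with
  $\lambda:=\lambda(P)>0$. There exist a generic query $G$, an integer
  $d\geq1$ and constants $a,b>0$ and $\theta<1$ such that:
  \begin{enumerate}
  \item $a\lambda^n\leq|\Loop(G)_n|\leq\lambda^n$ for every large enough
    multiple $n$ of $d$;
  \item if $F$ is the set of loops at $G$ of length at most $k$ and
    $\lambda_k:=\sup_{n\geq1}|(F^*)_n|^{1/n}$, then
    $0\leq\lambda-\lambda_k\leq b\,\theta^k$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{thm-closing} to cardinality. The concatenations of $j$
  loops of length $n$ at $G$ are distinct feasible words, so
  $|\Loop(G)_n|^j\leq|L_{nj}|$. Letting $j$ grow, we get
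  $|\Loop(G)_n|\leq\lambda^n$. Hence $e_n\leq1$ and $\lambda_k\leq\lambda$.
  \begin{enumerate}
  \item Choose $T$ with $C^2\sum_{t>T}(t+1)\theta^t\leq1/2$.
    By~(\ref{eq-renewal}), there is $a'>0$ such that any $T+1$ consecutive
    positive integers include an $m$ with $e_m\geq a'$. Let $d$ be the
    greatest common divisor of the lengths of the loops at $G$. These lengths
    are closed under addition, so they include all the multiples of $d$ from
    some $T'$ on.

    Let $n>T+T'$ be a multiple of $d$. Pick $m$ between $n-T'-T$ and $n-T'$
    with $e_m\geq a'$. Then $d$ divides $m$, so there is a loop of length
    $n-m$ at $G$. Appending it to the words of $(E^*)_m$ yields at least
    $a'\lambda^{n-T-T'}$ loops of length $n$.
  \item Suppose that $\lambda_k<\lambda$. The sum of $\lambda^{-|w|}$ over
    $F^*$ is at most $S:=1/(1-\lambda_k/\lambda)$. By~(\ref{eq-tail}), the
    same sum over $E\setminus F$ is at most $S':=C\theta^{k+1}/(1-\theta)$. We
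    have
    \[E^*\subseteq F^*\big((E\setminus F)F^*\big)^*\;.\]
    If $SS'<1$, it follows that $\sum_ne_n\leq S/(1-SS')$, so $e_n$ tends to
    $0$, a contradiction. Therefore $1-\lambda_k/\lambda\leq S'$. \qed
  \end{enumerate}
\end{proof}

By Theorem~\ref{thm-lifting}, the queries that cover $G$ thus form a class of
looping queries whose SLD-trees all have the largest possible growth rate.

\subsection{Costs}

Suppose that each clause has a real cost, and let $\cost(w)$ be the sum of the
costs along $w$. The \emph{worst mean cost} is
\[\mu:=\lim_n\;\max_{w\in L_n}\frac{\cost(w)}{n}
     =\inf_{n\geq1}\;\max_{w\in L_n}\frac{\cost(w)}{n}\;,\]
with $\mu=-\infty$ if no query loops.

Other resources, such as the sizes of accumulators, may be transformed
linearly at each step. So suppose that each clause $c$ has a real square
matrix $M_c$, all of the same dimension, and let $M_w$ be their product along
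$w$. With $\|\cdot\|$ the maximal absolute row sum, we set
\[\rho:=\lim_n\;\max_{w\in L_n}\|M_w\|^{1/n}\;.\]
The spectral radius of a matrix $M$ is denoted by $\mathit{sp}(M)$.

\begin{theorem}\label{thm-cost}
  Let $P$ be a binary program over a small domain, and assume that some query
  loops. Then:
  \begin{enumerate}
  \item some loop $u$ satisfies $\cost(u)/|u|=\mu$, so $\mu$ is rational if
    the costs are;
  \item $\rho$ is the supremum of $\mathit{sp}(M_u)^{1/|u|}$ over all loops
    $u$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  A loop $u$ is repeatable. So $\cost(u)/|u|\leq\mu$ and, by Gelfand's
  formula, $\mathit{sp}(M_u)^{1/|u|}\leq\rho$.
  \begin{enumerate}
  \item Apply Theorem~\ref{thm-closing} to the gauge of $2^{\cost}$, whose
    rate is $2^\mu$. By~(\ref{eq-tail}), all but finitely many words of $E$
    have mean cost at most $\mu+\frac12\log_2\theta$. Suppose that none of the
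    others has mean cost $\mu$. Then the mean costs in $E$, and so in $E^*$,
    are bounded by some $\mu'<\mu$. This makes $e_n$ tend to $0$, a
    contradiction.
  \item We use the theorem of Berger and Wang \cite{BW92} in the following
    form. Let $\mathcal{S}$ be a bounded set of square matrices whose finite
    products all have spectral radius at most $1$. Then, for each $\delta>0$,
    the products of $j$ elements of $\mathcal{S}$ have norm $O((1+\delta)^j)$.

    Suppose that the supremum is less than $\rho$. Apply
    Theorem~\ref{thm-closing} to the gauge of $w\mapsto\|M_w\|$. Choose
    $\sigma<\rho$ greater than both the supremum and $\theta\rho$. The set
    $\mathcal{S}:=\{\sigma^{-|u|}M_u \mid u\in E\}$ is bounded
    by~(\ref{eq-tail}), and its products have spectral radius at most $1$. A
    word of $(E^*)_n$ is a product of at most $n$ words of $E$. Hence
    $\nu((E^*)_n)=O(\sigma^n(1+\delta)^n)$. For $\sigma(1+\delta)<\rho$, this
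    makes $e_n$ tend to $0$, a contradiction. \qed
  \end{enumerate}
\end{proof}

\subsection{Computing the Rates}

\begin{theorem}\label{thm-compute}
  Over an effectively small domain, there are algorithms for the following
  tasks. The input is a binary program, with rational costs and matrices.
  \begin{enumerate}
  \item Compute $\lambda(P)$ and $\rho$ to any given precision.
  \item Decide whether $\mu\geq q$ for a given rational $q$, and hence compute
    $\mu$ to any given precision when it is finite.
  \item Compute an integer $m$ for Theorem~\ref{thm-cover} from a rational
    $\varepsilon>0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  A constraint is satisfiable iff its existential closure belongs to some
  type, in which case it belongs to all types. So the sets $L_n$ are
  computable. By Lemma~\ref{lem-paths}, we can enumerate the pairs $(G,u)$
  with $u\in\Loop(G)$: list the coded types that contain $\gamma_u$ and
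  compare their first and last restrictions. We can also tell whether two
  pairs have the same $G$.

  The sets $L_n$ give upper bounds that converge to $\lambda(P)$ and $\rho$.
  Any $j$ loops of length $n$ at the same generic query give the lower bound
  $j^{1/n}$ on $\lambda(P)$. Any loop $u$ gives the lower bound
  $\mathit{sp}(M_u)^{1/|u|}$ on $\rho$. Together with $0$, these lower bounds
  come arbitrarily close, by Theorems~\ref{thm-size} and~\ref{thm-cost}. We
  stop when the gap is small enough.

  For the second task, search in parallel for a loop of mean cost at least $q$
  and for an $n\geq1$ such that all the words of $L_n$ cost less than $qn$. By
  Theorem~\ref{thm-cost}, exactly one search succeeds. For the third, search
  for an $m$ and finitely many loops that witness $\out(w)\leq\varepsilon m$
  for all $w\in L_m$. \qed
\end{proof}

\section{Pure Logic Programs}\label{sect-pure}

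\subsection{Counters and Neutral Arguments}

A \emph{counter program} is a pure program whose signature consists of
constants $a_0,\dots,a_{k-1}$ and at most one unary symbol $s$. The mapping
$s^n(a_j)\mapsto kn+j$ turns it into a program over $(\NN,<)$ with the same
feasible words. So all of Section~\ref{sect-gauges} applies.

\begin{example}[Example~\ref{ex-walk} continued]
  Let $G_0$ be the generic query given by the type of $0$, and $G_\infty$ the
  one coded by $a=0$ and $v=1$. Suppose that the program has $j$ copies of
  $c_3$. A first return to $G_0$ is a copy of $c_3$ or an indecomposable Dyck
  word over $c_1,c_2$. These words have the generating function
  \[jz+\frac{1-\sqrt{1-4z^2}}{2}\;.\]
  A feasible word that uses $c_3$ is a loop at $G_0$ between two words over
  $c_1,c_2$. So $\lambda(P)$ is the maximum of $2$ and the growth rate of
  $\Loop(G_0)$.
  \begin{itemize}
  \item For $j=1$, $G_0$ has $\binom{n}{\lfloor n/2\rfloor}=o(2^n)$ loops of
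    length $n$, and $\lambda(P)=2$. Theorem~\ref{thm-size} holds with
    $G_\infty$ but not with $G_0$.
  \item For $j=2$, the generating function equals $1$ at $z=2/5$, so
    $\lambda(P)=5/2$. This rate is carried by the loops at $G_0$, and no
    finite set of them generates it. \qed
  \end{itemize}
\end{example}

Already for counter programs, Theorem~\ref{thm-compute} cannot be improved to
exact comparisons in both directions.

\begin{proposition}\label{prop-exact}
  For counter programs, it is undecidable whether $\lambda(P)>2$. With costs
  in $\{0,1\}$, it is undecidable whether $\mu>0$.
\end{proposition}
\begin{proof}
  See Appendix 1. \qed
\end{proof}

Neutral arguments let us admit arbitrary function symbols. The next definition
restates the DN sets of positions with associated terms of \cite{PM02}.

\begin{definition}[Neutral Selection]\label{def-neutral}
  Select some argument positions $(p,i)$ of a pure program, each with a term
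  $u_{p,i}$. The selection is \emph{neutral} if every clause
  $p(s_1,\dots,s_n)\leftarrow q(t_1,\dots,t_m)$ satisfies:
  \begin{itemize}
  \item if $(p,i)$ is selected, then $u_{p,i}$ is an instance of $s_i$, and no
    variable of $s_i$ occurs in another argument of the head or in an
    unselected argument of the body;
  \item if $(q,j)$ is selected, then $t_j$ is an instance of $u_{q,j}$.
  \end{itemize}
  It is \emph{co-neutral} if it becomes neutral when all heads and bodies are
  exchanged.
\end{definition}

\begin{proposition}\label{prop-erase}
  Erasing the arguments of a neutral or co-neutral selection does not change
  the set of feasible words.
\end{proposition}
\begin{proof}
  See Appendix 1. \qed
\end{proof}

\begin{corollary}
  Suppose that repeated erasures of this kind turn a pure binary program $P$
  into a counter program $P'$. Then Theorems~\ref{thm-cover}
  to~\ref{thm-compute} hold for $P$, the loops being those of $P'$.
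\end{corollary}

\begin{example}
  In the program
  \begin{verbatim}
  merge([X|Xs],[Y|Ys],[X|Zs]) :- merge(Xs,[Y|Ys],Zs).
  merge([X|Xs],[Y|Ys],[Y|Zs]) :- merge([X|Xs],Ys,Zs).
  \end{verbatim}
  the three positions, each with the term \texttt{[U|V]}, form a co-neutral
  selection. The corollary still applies if we add counter arguments, with new
  variables, that control which clause may be used. \qed
\end{example}

\subsection{The Other Signatures}

\begin{definition}[Stacks]
  A domain \emph{has stacks} if it defines a non-empty set $U$ and two
  injections $f,g:U\rightarrow U$ with disjoint ranges.
\end{definition}

Every signature not treated above gives a Herbrand domain with stacks. If it
has two unary symbols, take these. Otherwise it has a symbol $h$ of arity at
least $2$ and a constant $a$. Then take $f(x):=h(x,a,\dots,a)$ and
$g(x):=h(x,f(a),a,\dots,a)$. Presburger arithmetic has stacks through $2x$ and
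$2x+1$. So do $(\QQ,+,1,<)$ and the real field, through $x/3$ and $(x+2)/3$ on
$[0,1]$.

\begin{theorem}[Growth Rates]\label{thm-real}
  Consider either the pure binary programs over a signature with two unary
  symbols or a symbol of larger arity, or the binary programs over a decidable
  domain that has stacks.
  \begin{enumerate}
  \item Their growth rates are exactly $0$ and the right-c.e.\ reals
    $\lambda\geq1$.
  \item For each such $\lambda\geq1$ and each $\delta>0$, some program of
    growth rate $\lambda$ has only $O((1+\delta)^n)$ repeatable words of
    length $n$.
  \item With rational costs, their finite worst mean costs are exactly the
    right-c.e.\ reals.
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix 2. \qed
\end{proof}

In particular, some pure binary program has a growth rate that is not a
computable real. The second item does not depend on our definition of a loop.
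It limits every test that certifies that a sequence of clauses can be repeated
forever.

\section{Related Works}\label{sect-related}

Neutral arguments come from \cite{PM02,PM06}, and their version with
constraints from \cite{PM09}. Definition~\ref{def-loop} follows the
operational style of these papers. Their criteria are sufficient conditions
for looping, as is the criterion of \cite{Payet25} for non-periodic
derivations. Whether a given query loops is undecidable even for one pure
binary clause \cite{DLR93}.

The closest earlier work on the positive side is that of Ovchinnikov, Pogudin
and Scanlon \cite{OPS20}. They prove that a consistent system of polynomial
difference equations has a skew-periodic solution, whose components are
possibly non-closed points of a variety. They deduce an effective consistency
test. Such solutions correspond to loops over $\CC$, and the idea of looking
for periodicity among generic points is theirs. The consistency test was
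extended to differential equations with delays in \cite{LOPS20}. For
two-counter machines, the existence of a uniform bound on the length of runs
is decidable \cite{Dud22}. These results concern the existence of long
executions. Ours concern their number, their cost and their composition.

The name of Theorem~\ref{thm-closing} is borrowed from dynamical systems.
Katok \cite{Katok80} showed that periodic orbits account for the entropy of
sufficiently smooth surface diffeomorphisms. Gurevich \cite{Gur69} described
the entropy of a countable graph through its finite subgraphs. The
bound~(\ref{eq-tail}) is a form of the strong positive recurrence that goes
back to Vere-Jones \cite{VJ62}, and the decomposition into first returns is
classical in that theory. There, strong recurrence is a hypothesis, which
fails at $G_0$ in Example~\ref{ex-walk}. The Closing Lemma shows that, over a
small domain, it always holds in some part of the graph that has the full
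rate. Theorem~\ref{thm-cost} extends to programs two results about finite
graphs: optimal mean costs are attained on cycles \cite{Karp78}, and the
Berger--Wang formula holds for products constrained by a graph \cite{Koz14}.

On the negative side, Hooper \cite{Hooper66} proved that it is undecidable
whether a Turing machine has an infinite run from some configuration. Blondel,
Cassaigne and Nichitiu \cite{BCN02} built a machine with infinite runs but no
periodic configuration. The entropy of Turing machines cannot be computed in
general \cite{DB04}, although it can for one tape \cite{Jeandel14}.
Theorem~\ref{thm-real} identifies the exact set of values for logic programs.
It is an analogue of the theorem of Hochman and Meyerovitch \cite{HM10} on
multidimensional shifts of finite type. We take from them the idea of storing
a density in a hierarchical sequence, bounding it by a machine, and converting
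it into free choices.

\section{Conclusion}

For binary programs over a small domain, the loops found by lifting cover
almost all of every long derivation, and they determine the growth of
SLD-trees and the worst mean cost. For pure binary programs, this holds for
all the programs over a signature exactly when the signature has at most one
non-constant symbol and that symbol is unary. Over the other signatures, every
right-c.e.\ real $\lambda\geq1$ is a growth rate.

The rates studied here are worst cases over all queries. We make no claim
about the SLD-trees of clauses with several body atoms. Our proof does not
compute the constants of Theorem~\ref{thm-size}, and we leave open whether
they can be computed. We also leave open which computable reals are growth
rates of counter programs.

\begin{thebibliography}{99}

\bibitem{Apt97}
K.~R. Apt.
\newblock {\em From Logic Programming to Prolog}.
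\newblock Prentice Hall, 1997.

\bibitem{BW92}
M.~A. Berger and Y.~Wang.
\newblock Bounded semigroups of matrices.
\newblock {\em Linear Algebra and its Applications}, 166:21--27, 1992.

\bibitem{BCN02}
V.~D. Blondel, J.~Cassaigne, and C.~Nichitiu.
\newblock On the presence of periodic configurations in Turing machines and in
  counter machines.
\newblock {\em Theoretical Computer Science}, 289:573--590, 2002.

\bibitem{DB04}
J.-C. Delvenne and V.~D. Blondel.
\newblock Quasi-periodic configurations and undecidable dynamics for tilings,
  infinite words and Turing machines.
\newblock {\em Theoretical Computer Science}, 319:127--143, 2004.

\bibitem{DLR93}
P.~Devienne, P.~Leb\`egue, and J.-C. Routier.
\newblock Halting problem of one binary Horn clause is undecidable.
\newblock In {\em Proc. of STACS}, volume 665 of {\em LNCS}. Springer, 1993.

\bibitem{Dud22}
A.~Dudenhefner.
\newblock Certified decision procedures for two-counter machines.
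\newblock In {\em Proc. of FSCD}, volume 228 of {\em LIPIcs}, article 16, 2022.

\bibitem{GTZ88}
P.~Gianni, B.~Trager, and G.~Zacharias.
\newblock Gr\"obner bases and primary decomposition of polynomial ideals.
\newblock {\em Journal of Symbolic Computation}, 6:149--167, 1988.

\bibitem{Gur69}
B.~M. Gurevich.
\newblock Topological entropy of enumerable Markov chains.
\newblock {\em Soviet Mathematics Doklady}, 10:911--915, 1969.

\bibitem{HM10}
M.~Hochman and T.~Meyerovitch.
\newblock A characterization of the entropies of multidimensional shifts of
  finite type.
\newblock {\em Annals of Mathematics}, 171:2011--2038, 2010.

\bibitem{Hooper66}
P.~K. Hooper.
\newblock The undecidability of the Turing machine immortality problem.
\newblock {\em Journal of Symbolic Logic}, 31:219--234, 1966.

\bibitem{Jeandel14}
E.~Jeandel.
\newblock Computability of the entropy of one-tape Turing machines.
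\newblock In {\em Proc. of STACS}, volume 25 of {\em LIPIcs}, 2014.

\bibitem{Karp78}
R.~M. Karp.
\newblock A characterization of the minimum cycle mean in a digraph.
\newblock {\em Discrete Mathematics}, 23:309--311, 1978.

\bibitem{Katok80}
A.~Katok.
\newblock Lyapunov exponents, entropy and periodic orbits for diffeomorphisms.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 51:137--173, 1980.

\bibitem{Koz14}
V.~Kozyakin.
\newblock The Berger--Wang formula for the Markovian joint spectral radius.
\newblock {\em Linear Algebra and its Applications}, 448:315--328, 2014.

\bibitem{LOPS20}
W.~Li, A.~Ovchinnikov, G.~Pogudin, and T.~Scanlon.
\newblock Algorithms yield upper bounds in differential algebra.
\newblock arXiv:2005.01608, 2020.

\bibitem{Marker02}
D.~Marker.
\newblock {\em Model Theory: An Introduction}.
\newblock Springer, 2002.

\bibitem{OPS20}
A.~Ovchinnikov, G.~Pogudin, and T.~Scanlon.
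\newblock Effective difference elimination and Nullstellensatz.
\newblock {\em Journal of the European Mathematical Society}, 22:2419--2452,
  2020.

\bibitem{Payet25}
E.~Payet.
\newblock Non-termination of logic programs using patterns.
\newblock arXiv:2507.09390, 2025.

\bibitem{PM02}
E.~Payet and F.~Mesnard.
\newblock A generalization of the lifting lemma for logic programming.
\newblock arXiv preprint, December 2002.

\bibitem{PM06}
E.~Payet and F.~Mesnard.
\newblock Nontermination inference of logic programs.
\newblock {\em ACM Transactions on Programming Languages and Systems},
  28:256--289, 2006.

\bibitem{PM09}
E.~Payet and F.~Mesnard.
\newblock A non-termination criterion for binary constraint logic programs.
\newblock {\em Theory and Practice of Logic Programming}, 9:145--164, 2009.

\bibitem{VJ62}
D.~Vere-Jones.
\newblock Geometric ergodicity in denumerable Markov chains.
\newblock {\em Quarterly Journal of Mathematics}, 13:7--28, 1962.

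\end{thebibliography}

\section{Appendix 1}

\subsection{Proof of Proposition~\ref{prop-small}}

Each domain has a classical effective quantifier elimination. So a type is
determined by the basic formulas that it contains, and it suffices to decide
membership for these.
\begin{enumerate}
\item Write $x_0$ for $0$. The basic formulas are $x_i-x_j\leq b$ and
  $x_i\equiv b \pmod m$, with $b$ an integer. (An existential quantifier is
  eliminated by trying the first $m$ values allowed by each lower bound.) A
  type is thus determined by the residues of the $x_i$ and by the differences
  $x_i-x_j\in\mathbb{Z}\cup\{\pm\infty\}$. This finite table can be read from
  a code $(a,v)$, and restriction drops coordinates.

  Given a type, group the variables whose difference is finite. The groups are
  linearly ordered, and that of $x_0$ is the lowest. Number them
  $0,1,2,\dots$ and let $v_i$ be the number of the group of $x_i$. Let $a$
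  satisfy the residue conditions and the finite differences of the type. Then
  $(a,v)$ is a code of the type.
\item The basic formulas are the linear equations. Those of a type define a
  non-empty affine subspace $V$, and an equation belongs to the type iff it
  holds on $V$. Every $V$ arises in this way, because it is not a finite union
  of proper affine subspaces. Restriction is projection.
\item The basic formulas are $f=0$ with $f\in\QQ[x_1,\dots,x_k]$. The
  polynomials whose equation belongs to a type form a prime ideal. Every prime
  ideal arises in this way, because its quotient ring embeds in $\CC$. A code
  is a finite set of generators of a prime ideal, and restriction is
  elimination. Primality, membership, equality and elimination are effective
  \cite{GTZ88}.
\item The basic formulas say that one of the $2^k$ regions of the Venn diagram
  of $x_1,\dots,x_k$ has at least $j$ elements. A code lists the sizes of the
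  regions in $\NN\cup\{\infty\}$, at least one being infinite. Restriction
  adds up sizes. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem-paths}}

For a clause $c$ from $p$ to $q$, Definition~\ref{def-loop} says that
$\langle p\,|\,\tau\rangle\xrightarrow{c}\langle q\,|\,\tau'\rangle$ iff
$\post_c(\varphi)\in\tau'$ for all $\varphi\in\tau$.
\begin{enumerate}
\item Take a type that contains $\gamma_w$, and let $\tau_i$ be its
  restriction to $x^i$. The conjunction of $\varphi(x^{i-1})$ and $\gamma_w$
  implies $\post_{c_i}(\varphi)(x^i)$. So $\varphi\in\tau_{i-1}$ implies
  $\post_{c_i}(\varphi)\in\tau_i$, and the $\tau_i$ form a path.

  Conversely, take a path from $\tau$ to $\tau'$, and let $\varphi\in\tau$ and
  $\psi\in\tau'$. The image of $\varphi$ along $w$ belongs to $\tau'$, so its
  conjunction with $\psi$ is satisfiable. Hence
  $\varphi(x^0)\wedge\gamma_w\wedge\psi(x^n)$ is satisfiable. Types are closed
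  under conjunction, so $\tau(x^0)\cup\{\gamma_w\}\cup\tau'(x^n)$ is finitely
  satisfiable and extends to a type.
\item This follows from the first item, because $\gamma_w$ is satisfiable iff
  it belongs to a type.
\item Suppose that the relation fails for a pair of generic queries. If a
  relation symbol does not match $c$, it fails on a neighbourhood of the pair.
  Otherwise there is $\varphi\in\tau$ with $\neg\post_c(\varphi)\in\tau'$.
  These two conditions define a neighbourhood on which it fails. \qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop-exact}}

Take a deterministic two-counter machine. Write an increment as
$q_i(x,y)\leftarrow q_j(s(x),y)$. Write a test with decrement as the two
clauses $q_i(0,y)\leftarrow q_j(0,y)$ and $q_i(s(x),y)\leftarrow q_k(x,y)$.
Treat the second counter likewise. Add a start clause
$\mathit{go}\leftarrow q_0(0,0)$, a return clause
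$q_{\mathit{halt}}(x,y)\leftarrow\mathit{go}$, and two copies of the idle
clause $\mathit{go}\leftarrow\mathit{go}$. The start clause costs $1$ and the
others cost $0$.

Suppose that the machine halts from $(0,0)$. Its run gives a word from
$\mathit{go}$ to $\mathit{go}$ of cost $1$. This word and the two idle clauses
generate a free monoid of feasible words. So $\lambda(P)>2$ and $\mu>0$.

Suppose that it does not halt. Then a feasible word contains the start clause
at most once, so $\mu=0$. Such a word consists of a run from an arbitrary
configuration, the return clause, idle clauses, the start clause and a run
from $(0,0)$, where parts may be missing. A run of length at most $n$ is
determined by its length, its first relation symbol and its initial counters
truncated at $n$. So $2^n\leq|L_n|\leq n^{O(1)}2^n$, and $\lambda(P)=2$. \qed

\subsection{Proof of Proposition~\ref{prop-erase}}

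Erasing arguments maps executions to executions. Conversely, let the selection
be neutral and take an execution of the erased program. We restore the
selected arguments step by step, so that each position $(p,i)$ holds a ground
instance of $u_{p,i}$. In the first atom, any such instances will do.

At each step, the value at a selected position $(p,i)$ is an instance of
$u_{p,i}$, hence of $s_i$. The variables of $s_i$ occur neither in the erased
clause nor in another argument of the head. So the valuation used for the
erased clause extends to one that matches the whole head. Give arbitrary
ground values to the remaining variables. By Definition~\ref{def-neutral}, the
selected positions of the body then hold instances of their terms.

For a co-neutral selection, apply this argument to the reversed execution.
\qed

\section{Appendix 2: Programs with a Prescribed Growth Rate}

This section proves Theorem~\ref{thm-real}.

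\subsection{Context}

In the classes considered, the sets $L_n$ are computable. So $\lambda(P)$ and
any finite $\mu$ are infima of computable sequences, hence right-c.e. The
clauses $p\leftarrow q$ and $p\leftarrow p$, each taken alone, have the growth
rates $0$ and $1$. The latter also satisfies the second item. It remains to
build programs for the other values. We fix:
\begin{itemize}
\item a set $U$ and two injections $f$ and $g$ that provide stacks;
\item a right-c.e.\ real $\alpha$ with $0<\alpha<1$.
\end{itemize}

\subsection{Technical Definitions and Lemmas}

A \emph{stack program} has finitely many stacks, each holding an infinite
sequence over its own finite alphabet. A clause pops a specified finite word
from each stack, pushes another one, and passes from one relation symbol to
another.

\begin{lemma}\label{lem-stack}
  Every stack program translates, clause by clause, into a program over the
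  domain with the same feasible words. In the Herbrand case, the translation
  is pure.
\end{lemma}
\begin{proof}
  To the letters $\sigma$ of an alphabet, assign distinct compositions
  $f_\sigma$ of $f$ and $g$, all of the same positive length. They are
  injections with pairwise disjoint ranges. Represent a stack by an element of
  $U$, pushing $\sigma$ by applying $f_\sigma$, and popping $\sigma$ by
  inverting $f_\sigma$. In the Herbrand case $f_\sigma(x)$ is a term, so the
  clauses are pure.

  Decode $u\in U$ by repeatedly removing the unique $f_\sigma$ in whose range
  it lies, padding with a fixed letter if this process stops. Decoding maps
  executions over the domain to executions of the stack program. Conversely, a
  finite execution of the stack program leaves a tail of each stack untouched.
  Replacing these tails by an element of $U$ gives an execution over the
  domain. \qed
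\end{proof}

We next need a \emph{verifier}. This is a deterministic machine with several
stacks that receives one bit of a sequence $a_1a_2\cdots$ at each step. It
starts with a marker on each stack and never reads below it. It blocks after
finitely many steps iff
\[x:=\sum_{i\geq1}a_i2^{-i}>\alpha\;.\]
Such a machine exists. It works in phases and stores the incoming bits on two
buffer stacks, used in alternate phases. In each phase it moves the previous
buffer to its work space, enumerates one more rational greater than $\alpha$,
and blocks if the partial sum obtained so far exceeds an enumerated rational.

\begin{definition}[The Program $P_0$]
  The stack program $P_0$ has a right stack of pairs $(b,a)$ of bits, a left
  stack over $\{0,1,\#\}$, and the stacks of the verifier. Its relation
  symbols are $\mathit{home}$, $\mathit{left}$, and $\mathit{right}_q$ for
  each state $q$ of the verifier. Its clauses are the following.
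  \begin{description}
  \item[Start.] From $\mathit{home}$, push $\#$ on the left stack and a marker
    on each stack of the verifier. Go to $\mathit{right}_{q}$ with $q$ the
    initial state.
  \item[Carry.] From $\mathit{right}_q$, pop $(1,a)$ from the right stack,
    push $a$ on the left stack and make one step of the verifier on input $a$.
    Go to $\mathit{right}_{q'}$ with $q'$ the new state.
  \item[Turn.] From $\mathit{right}_q$, replace $(0,a)$ by $(1,a)$ on top of
    the right stack. Go to $\mathit{left}$.
  \item[Back.] From $\mathit{left}$, pop a bit $a$ from the left stack and
    push $(0,a)$ on the right stack. Stay in $\mathit{left}$.
  \item[Stop.] From $\mathit{left}$, pop $\#$ from the left stack. Go to
    $\mathit{home}$.
  \end{description}
  The Turn clauses with $a=1$ are \emph{marked}. We write $\mk(w)$ for the
  number of marked clauses in $w$, and $N$ for the number of clauses of $P_0$.
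\end{definition}

A \emph{round} is the part of an execution between two consecutive visits to
$\mathit{home}$. Let $(b_1,a_1)(b_2,a_2)\cdots$ be the right stack when a
round begins. The round leaves the $a_i$ unchanged and increments the binary
counter $b_1b_2\cdots$, whose lowest bit is $b_1$. Its \emph{level} is the
least $\ell$ with $b_\ell=0$. The following facts are immediate.
\begin{itemize}
\item[\bf(R1)] A round of level $\ell$ has $2\ell+1$ steps and $a_\ell$ marks.
  It runs the verifier from its initial state on $a_1\cdots a_{\ell-1}$. Its
  word is determined by $a_1\cdots a_\ell$.
\item[\bf(R2)] Any $2^\ell$ consecutive rounds include exactly one of level
  $\ell$ and exactly one of level greater than $\ell$.
\end{itemize}

An execution may begin with arbitrary stacks and any relation symbol. The next
lemma shows that this does not raise the density of marks above $\alpha/5$.

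\begin{lemma}[Technical Lemma]\label{lem-technical}
  In $P_0$, the following holds.
  \begin{enumerate}
  \item The worst mean number of marks per step is $\alpha/5$.
  \item Let $B$ satisfy $B^{\alpha/5}\geq N$, and set
    $W_n:=\sum_{w\in L_n}B^{\mk(w)}$. Then $W_n^{1/n}$ tends to
    $B^{\alpha/5}$.
  \item No repeatable word contains a marked clause.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Take an execution of a word $w$ of length $n\geq2$, and set
  $t:=\lceil\log_2n\rceil$. The execution consists of an initial part, $r$
  complete rounds and a final part, where neither part visits $\mathit{home}$
  in its interior. Each part has at most one mark. As $r\leq2^t$, by (R2) at
  most one round has level greater than $t$. Call the other rounds
  \emph{short}, and let $s$ be their total length.

  By (R2), the number of rounds of level $\ell$ is within $1$ of $r2^{-\ell}$.
  We have $\sum_{\ell\geq1}(2\ell+1)2^{-\ell}=5$ and $r2^{-t}\leq1$. So (R1)
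  gives $s=5r+O(t^2)$ and $\mk(w)=xr+O(t)$, where $x=\sum_ia_i2^{-i}$ is the
  value stored in the right stack during the rounds (take $x=0$ if $r=0$).
  Hence
  \begin{equation}\label{eq-marks}
    \mk(w)=xs/5+O(\log^2n)\;.
  \end{equation}

  For the lower bounds, start at $\mathit{home}$ with all $b_i=0$ and with
  $x=\alpha$. The verifier never blocks, so the execution is infinite. In its
  first $n$ steps all levels are at most $t+1$, so $s=n-O(\log n)$.
  By~(\ref{eq-marks}), these steps have $\alpha n/5+O(\log^2n)$ marks. This
  gives the lower bounds in the first two items.

  For the upper bounds, fix $\varepsilon>0$. The sequences with
  $x\geq\alpha+\varepsilon$ form a compact set, and the verifier blocks on
  each of them. So there is $j\geq1$ such that it cannot make $j$ steps on any
  of them. If $r\geq2^j$, then by (R2) some complete round has level greater
  than $j$, and by (R1) we have $x<\alpha+\varepsilon$. If $r<2^j$, then
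  $\mk(w)\leq2^j+2$. In both cases,
  \begin{equation}\label{eq-upper}
    \mk(w)\leq(\alpha+\varepsilon)s/5+O(\log^2n)\;,
  \end{equation}
  with a constant that does not depend on $w$. As $s\leq n$, the first item
  follows.

  The word $w$ is determined by the following data:
  \begin{itemize}
  \item the number $r$ and the lengths of the initial and final parts;
  \item the top $t$ cells of the right stack when the first round begins,
    which determine the short rounds and the place of the remaining one;
  \item the $n-s$ clauses outside the short rounds.
  \end{itemize}
  As $4^t\leq4n^2$, at most $n^{O(1)}N^{n-s}$ words have an execution with a
  given $s$. By~(\ref{eq-upper}) and $N\leq B^{\alpha/5}$, we get
  \[W_n\;\leq\;2^{O(\log^2n)}\sum_{s=0}^nN^{n-s}B^{(\alpha+\varepsilon)s/5}
       \;\leq\;2^{O(\log^2n)}B^{(\alpha+\varepsilon)n/5}\;.\]
  This proves the second item.

  Finally, suppose that a repeatable word contains a Turn clause. There is a
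  visit to $\mathit{home}$ between any two Turn clauses. So the powers of the
  word contain arbitrarily many consecutive rounds of bounded length. This
  contradicts (R1) and (R2). \qed
\end{proof}

\subsection{Epilogue}

By Lemma~\ref{lem-stack}, it suffices to construct stack programs.

Let $\lambda>1$ be right-c.e.\ and $\delta>0$. Choose an integer
$b>\lambda^5$ and set $\alpha:=5\log\lambda/\log b$. This real is right-c.e.\
and lies strictly between $0$ and $1$. Build $P_0$ for it, which fixes $N$.
Then choose an integer $K$ such that
\[N^{1/K}\leq\min(\lambda,\,1+\delta)\;.\]
Replace each clause of $P_0$ by a chain of $K$ clauses through new relation
symbols. The first clause of the chain performs the stack operations, and the
others leave the stacks unchanged. In the chain of a marked clause, provide
$b$ copies of each of the $K$ clauses. Let $P$ be the resulting program, and
set $B:=b^K$. Then $B^{\alpha/5}=\lambda^K\geq N$.

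The feasible words of $P$ that consist of $m$ complete chains number exactly
$W_m$. Every feasible word of $P$ is such a word, preceded and followed by
fewer than $K$ clauses. So, by the Technical Lemma~\ref{lem-technical},
\[\lambda(P)^K=\lim_mW_m^{1/m}=\lambda^K\;.\]
This proves the first item of Theorem~\ref{thm-real}.

A repeatable word of $P$ has a rotation made of complete chains, which comes
from a repeatable word of $P_0$. By the Technical Lemma, it meets no marked
chain. Hence it is determined by its starting position in a chain and by the
sequence of chains that it meets. There are at most
$KN^{n/K+2}=O((1+\delta)^n)$ such words of length $n$. This proves the second
item.

For the third item, let $y$ be right-c.e. Choose a rational $q$ such that
$\alpha:=y-q$ lies strictly between $0$ and $1$, and build $P_0$ for $\alpha$.
Give the cost $q+5$ to the marked clauses and $q$ to the others. By the
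Technical Lemma, the worst mean cost is $q+\alpha=y$. \qed

\end{document}
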